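# A Short Proof of the Balas–Christofides Bounds for the Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the restricted Lagrangean bounds and the branching rules of Balas and Christofides for the asymmetric traveling salesman problem are valid, and that their six bounding procedures together take $O(n^4)$ operations. Their line cover criterion decides whether a subtour can be penalized by changing its own dual variables. We reduce it to reachability, so that one argument gives both directions of the criterion, the size of the penalty and an algorithm. Their two rules for exchanging premia follow from a single inequality. For Procedure 4 we require the new cutsets to be pairwise disjoint, and show that the bound can be false otherwise. For Procedure 6, where the new arc sets overlap, we obtain the full bound with an amended update of the reduced costs.

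## 1. Outline of the Proof

Let $G=(N,A)$ be a loopless directed graph with $n$ nodes, real arc costs $c$ and at least one tour. The traveling salesman problem (TSP) asks for the least cost $v(TSP)$ of a tour. We identify tours with their incidence vectors, which satisfy

$$(1)\qquad \sum_j x_{ij}=1\quad(i\in N),\qquad \sum_i x_{ij}=1\quad (j\in N).$$

For node sets $S,T$ we write $\bar S=N\setminus S$, and $(S,T)$ for the set of arcs from $S$ to $T$. For $K\subseteq A$, we write $1_K$ for its incidence vector and $x(K)=\sum_{e\in K}x_e$.

Minimizing $cx$ over the nonnegative solutions of (1) is the assignment problem (AP). We use one outside result [6, 9]: in $O(n^3)$ operations one can find an optimal 0–1 solution $\bar x$ of AP and vectors $u,v$ with $u_i+v_j\le c_{ij}$ on all arcs and equality on the arcs of $\bar x$. We assume that $\bar x$ consists of $h\ge2$ subtours, since otherwise it solves TSP.

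Given finitely many inequalities $a^tx\ge a_0^t$ valid for all tours, with multipliers $w_t\ge0$, put

$$(2)\qquad \bar c_{ij}=c_{ij}-u_i-v_j-\sum_t w_ta^t_{ij},\qquad B=\sum_i u_i+\sum_j v_j+\sum_t w_ta_0^t .$$

Call $(u,v,w)$ *feasible* if $w\ge0$, $\bar c\ge0$, and $\bar c$ vanishes on the arcs of $\bar x$. We start from the feasible triple given by AP, which has $w=0$ and $B=v(AP)$. Arcs with $\bar c_e=0$ are *admissible* and form the graph $G_0$. We write $m(K)=\min_{e\in K}\bar c_e$, with $m(\emptyset)=\infty$.

The report of Balas and Christofides [2] spreads its main result over a series of propositions and a discussion of complexity. We collect it in one statement. The procedures are defined in sections 2 and 3.

**Theorem.**

*(a) Every feasible triple has $B\le v(TSP)$. A tour of $G_0$ that is tight for all inequalities with positive multipliers is optimal.*

*(b) Procedures 1–3 preserve feasibility, and each multiplier they assign raises $B$ by its own value. Procedure 1 makes $G_0$ strongly connected with at most $\frac12(h-1)(h+2)$ cutsets. A subtour admits a positive penalty, through changes in the dual variables of its own nodes, if and only if it has a line cover.*

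*(c) Procedures 4–6 preserve feasibility while moving multipliers from inequalities that are slack for a given tour to inequalities that are tight for it. In Procedure 4 (with pairwise disjoint new cutsets) and Procedure 6 (with the update (8)), premia $\theta_r$ raise $B$ by $\sum_r\theta_r-\max_r\theta_r$. In Procedure 5, moving a penalty $\theta$ to $q$ sets raises $B$ by at least $(q-1)\theta$.*

*(d) The six procedures can be run in $O(n^4)$ arithmetic operations in all, not counting the search for a tour.*

*(e) Every tour cheaper than the current upper bound satisfies both branching disjunctions of section 4.*

The proof saves work in two main places.

- The longest argument in [2] concerns line covers. It treats sufficiency, necessity, the search for a cover (by the Hungarian method) and the gain in the bound separately, and leaves a rounding step to the reader. Proposition 3 obtains all four from one change of variables, with no rounding and no matching algorithm.
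- Procedures 4 and 6 are both instances of Proposition 4, which also handles the overlapping arc sets that [2] does not treat.

The condition on dual variables in (b) and the disjointness in (c) are tacit in [2]. Examples 1 and 2 show that neither can be dropped. We do not recover one side claim of [2], made there without proof: that Procedure 4 alone takes $O(n^3)$ operations. We prove $O(n^2)$ per cutset, which is enough for (d).

Part (a) is immediate.

**Proposition 1.** *For all $u,v$ and $w\ge0$, every tour satisfies*

$$(3)\qquad cx=B+\bar cx+\sum_t w_t(a^tx-a^t_0)\ \ge\ B+\bar cx .$$

*In particular, (a) holds.*

**Proof.** Multiply the first equation of (2) by $x_{ij}$, sum, and use (1). For a feasible triple, all terms after $B$ are nonnegative. For a tour as in (a), they vanish. ||

The procedures and the statements are due to Balas and Christofides. Our references and comments concern their report [2]; the journal version is [3], and [4] is a survey. Identity (3) is ordinary duality. Its use for accumulating bounds underlies the additive method of Fischetti and Toth [7], who compare their method with that of Balas and Christofides in [8]. Potentials along alternating paths are a standard tool for AP [6, 9], and the level-set summation in Proposition 4 is familiar from the greedy algorithm [5]. We know of no earlier use of these two devices to prove the present statements. The count in Proposition 2 is a tidier form of the one in [2], and conditional bounds are due to Balas [1].

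## 2. Bounding from the Assignment Solution

Let $\emptyset\ne S\subsetneq N$. A tour $x$ passes through $S$ in some number $\rho\ge1$ of maximal paths, possibly single nodes, which we call *runs*. Each run has one entering arc, one leaving arc, and one arc fewer than it has nodes. Hence

$$(4)\qquad x(S,\bar S)=x(\bar S,S)=|S|-x(S,S)=\rho\ge1 .$$

Deleting a node $k$ from a tour leaves a path through all other nodes. Since a path is connected:

(5) *If $N\setminus\{k\}$ is split into $\ell+1$ nonempty classes, every tour has at least $\ell$ arcs joining different classes.*

For $\emptyset\ne S\subsetneq N\setminus\{k\}$, let $D(k,S)$ be the set of arcs between $S$ and $\bar S\setminus\{k\}$, in either direction. By (5), every tour has $x(D(k,S))\ge1$.

A multiplier $\theta$ on a valid inequality $x(K)\ge1$ is a *premium* on $K$. It raises $B$ by $\theta$ and lowers $\bar c$ by $\theta$ on $K$. So a positive premium preserves feasibility exactly when $\theta\le m(K)$, and the premium $m(K)$ makes an arc of $K$ admissible.

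**2.1. Bounding Procedure 1** works in phases. A phase chooses any root whose reachable set $R$ in $G_0$ is not $N$. It puts the premium $m(R,\bar R)>0$ on $(R,\bar R)$, recomputes $R$, and repeats until $R=N$. When no root can be chosen, $G_0$ is strongly connected.

**Proposition 2.** *Procedure 1 uses at most $\frac12(h-1)(h+2)$ cutsets.*

**Proof.** The graph $G_0$ only gains arcs, so the roots lie in distinct subtours. The sets $R$ used in one phase are strictly increasing unions of subtours, so the first phase uses at most $h-1$ of them. In phase $q\ge2$, each earlier root already reaches all of $N$, so every set $R\ne N$ omits the $q-1$ subtours of those roots. This phase therefore uses at most $h-q+1$ sets. The total is at most $(h-1)+\sum_{q=2}^h(h-q+1)=\frac12(h-1)(h+2)$. ||

**2.2. Bounding Procedure 2** examines each subtour once. Let $S$ be its node set. A *penalty* $\mu$ is a multiplier on the inequality $-x(S,S)\ge1-|S|$, which is valid by (4). It is *applicable* if feasibility can be restored by real changes in the $u_i$ and $v_j$ with $i,j\in S$. This includes the changes considered in [2], where dual variables only increase: an increase outside $S$ would give an arc of $\bar x$ a negative reduced cost.

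A pair of node sets $I$ (rows) and $J$ (columns) covers the arc $(i,j)$ once if $i\in I$, and once more if $j\in J$. The pair is a *line cover* for $S$ if it covers

(i) each arc of the subtour exactly once;

(ii) each other admissible arc of $(S,S)$ at most once;

(iii) no admissible arc outside $(S,S)$.

**Proposition 3.** *A positive penalty is applicable to $S$ if and only if $S$ has a line cover, and one graph search finds a cover or shows that none exists. Given a cover, raising $u$ on $I$ and $v$ on $J$ by $\mu>0$ restores feasibility exactly when $\mu\le m(M)$, where*

$$M=(I,J)\cup(I,\bar S)\cup(\bar S,J),\qquad m(M)>0 .$$

*Every applicable penalty $\mu$ raises $B$ by $\mu$.*

**Proof.** Let $\sigma(i)$ be the successor of $i$ in $\bar x$, and let $\alpha_i$ be the change in $u_i$ for $i\in S$. The subtour stays admissible exactly when each $v_{\sigma(i)}$ changes by $\mu-\alpha_i$. Then $B$ changes by $|S|\mu+(1-|S|)\mu=\mu$.

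Add two nodes $s,z$, and put $\alpha_s=\mu$, $\alpha_z=0$. Redraw each arc $e=(i,j)$ having an end in $S$ as an arc from $e^-$ to $e^+$, where

$$e^-=\begin{cases}i,&i\in S,\\ s,&i\notin S,\end{cases}\qquad e^+=\begin{cases}\sigma^{-1}(j),&j\in S,\\ z,&j\notin S.\end{cases}$$

By (2), the new reduced cost of $e$ is $\bar c_e-\alpha_{e^-}+\alpha_{e^+}$. Other arcs are unaffected. So feasibility means

$$(6)\qquad \alpha_{e^-}-\alpha_{e^+}\le\bar c_e\quad\text{for every redrawn arc }e .$$

Next we translate the cover conditions. Condition (iii), applied to the other subtours, forces $I,J\subseteq S$. Then (i) says that $J=\sigma(S\setminus I)$. For such a pair, $M$ is precisely the set of redrawn arcs leaving $U=I\cup\{s\}$, and (ii) and (iii) say that none of them is admissible. Thus line covers correspond to the sets $U$ that contain $s$, omit $z$, and have no admissible leaving arc.

If there is an admissible path from $s$ to $z$, no such $U$ exists, and summing (6) along the path gives $\mu\le0$. Otherwise the set reachable from $s$ by admissible arcs is such a $U$. For any such $U$, take $\alpha=\mu$ on $U$ and $\alpha=0$ elsewhere. This is the change described in the statement, and (6) becomes $\mu\le m(M)$. ||

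Whenever a cover exists, Procedure 2 applies the penalty $m(M)$, which is finite by (a). Reduced costs rise only inside $(S,S)$ and the subtour stays admissible, so $G_0$ remains strongly connected.

**2.3. Bounding Procedure 3** looks for a node $k$ such that $G_0-k$, with directions ignored, is disconnected. If $S$ is one of its components, then $D(k,S)$ has no admissible arc, and it receives the premium $m(D(k,S))$.

This can happen at most $n-2$ times. Indeed, fix a spanning tree of $G_0$ at the start, with degrees $d_k$. Then $G_0-k$ has at most $d_k$ components, each step at $k$ reduces their number, and $\sum_k(d_k-1)=n-2$. Part (b) is now proved.

**2.4. Example 1.** Take the complete digraph on $\{1,2,3,4\}$, with cost 0 on $(1,2)$, $(2,1)$, $(3,4)$, $(4,3)$, $(1,3)$, $(3,2)$ and cost 1 elsewhere. Let $\bar x$ consist of the first four arcs, and let $u=v=0$.

For $S=\{1,2\}$, the last two arcs are redrawn as a path from $s$ to $z$, so there is no line cover. Yet $u=(1,1,0,1)$, $v=(0,0,-1,0)$, $\mu=1$ is feasible. So the criterion is false if the dual variables outside $S$ may change freely.

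## 3. Improving the Bound from a Tour

Let $H$ be a tour found in $G_0$ after Procedure 3, with incidence vector $\hat x$. The remaining procedures examine, once each, the inequalities of section 2 that are slack for $H$.

**Proposition 4.** *In a feasible triple, let $K$ carry a premium $\pi>0$ and contain no arc of $\bar x$. Let $K_1,\dots,K_p$ be arc sets such that*

(7) *for each $\ell$, the union of any $\ell$ of them contains at least $\ell$ arcs of every tour.*

*Put $\theta_r=\min\{\pi,m(K_r\setminus K)\}$, $\theta=\max_r\theta_r$, and $f_e=\max\{\theta_r: e\in K_r\}$, with $f_e=0$ if $e$ lies in no $K_r$. Then $fx\ge\sum_r\theta_r$ is valid for all tours. Giving this inequality the multiplier 1 and lowering $\pi$ by $\theta$ yields a feasible triple with*

$$(8)\qquad \bar c\,'=\bar c+\theta1_K-f,\qquad B'=B+\sum_r\theta_r-\theta .$$

**Proof.** Number the sets so that $\theta_1\ge\dots\ge\theta_p$, and put $\theta_{p+1}=0$. By (7), every tour has

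$$fx=\sum_{\ell=1}^p(\theta_\ell-\theta_{\ell+1})\,x(K_1\cup\dots\cup K_\ell)\ \ge\ \sum_{\ell=1}^p\ell\,(\theta_\ell-\theta_{\ell+1})=\sum_r\theta_r .$$

Formula (8) follows from (2), and $\pi-\theta\ge0$. We have $f\le\theta$ on $K$ and $0\le f\le\bar c$ off $K$. Hence $\bar c\,'\ge0$, and $\bar c\,'$ vanishes on the arcs of $\bar x$, which all lie off $K$. ||

In both applications below, $K$ had no admissible arc when it received its premium, so it contains no arc of $\bar x$. Moreover $H\cap K_r=\{e_r\}$ for distinct arcs $e_r\in H\cap K$. Thus $f\hat x=\sum_r\theta_r$, and the new inequality is tight for $H$.

The value $\theta_r$ is positive exactly when $K_r\setminus K$ has no admissible arc. If $e_r$ is admissible, $\theta_r$ is also the largest premium that $K_r$ can receive at the expense of $K$. Indeed, $e_r$ limits that premium to $\pi$, and the arcs off $K$ limit it to $m(K_r\setminus K)$.

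**3.1. Bounding Procedure 4** takes for $K$ a cutset from Procedure 1. For arcs $e_r\in H\cap K$ it uses cutsets $K_r=(\bar W_r,W_r)$ that meet $H$ only in $e_r$. By (4), this means that $W_r\neq N$ is the node set of a path of $H$ starting at the head of $e_r$.

For each $r$, take the shortest such path with $\theta_r>0$, if there is one, and retain a pairwise disjoint family of the resulting cutsets. Every tour meets each of them, so (7) holds and Proposition 4 applies. Here $f=\sum_r\theta_r1_{K_r}$, so the step simply gives each $K_r$ the premium $\theta_r$, as in [2].

**3.2. Example 2.** Take the complete digraph on four pairs of nodes $P_1,\dots,P_4$. An arc from $P_a$ to $P_b$ costs 1 if $a<b$, and 0 otherwise. Every tour must leave $P_1$, and the order $P_4,P_3,P_2,P_1$ costs 1, so $v(TSP)=1$.

Let $\bar x$ consist of the four 2-cycles, with $u=v=0$. Procedure 1, rooted in $P_2$, puts the premium 1 on $K=(P_1\cup P_2,P_3\cup P_4)$ and stops with $B=1$. Only the arcs of $(P_1,P_2)$ and $(P_3,P_4)$ are now inadmissible, and Procedures 2 and 3 do nothing.

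For the admissible tour $P_1,P_3,P_2,P_4$, the shortest paths with $\theta_r>0$ have node sets $W_1=P_3\cup P_2\cup P_4$ and $W_2=P_4$. Both give $\theta_r=1$. Using both would produce the false bound $1+2-1=2$. The two cutsets share the arcs $(P_1,P_4)$, so Proposition 9 of [2] does need a restriction on overlaps.

**3.3. Bounding Procedure 5** takes a set $S$ with penalty $\mu>0$ in which $H$ has $\rho\ge2$ runs. Let $S^1,\dots,S^q$ be the node sets of the runs with at least two nodes, where $q\geq1$, and let $F=(S,S)\setminus\bigcup_r(S^r,S^r)$. The procedure lowers $\mu$ by $\theta$ and gives each $S^r$ the penalty $\theta$. The new inequalities are tight for $H$.

This lowers $\bar c$ by $\theta$ on $F$ and changes it nowhere else. So a positive $\theta$ preserves feasibility exactly when $\theta\le\min\{\mu,m(F)\}$. By (2) and (4), the bound rises by

$$\theta\Big(|S|-1-\sum_r(|S^r|-1)\Big)=\theta\big(|S|-1-\hat x(S,S)\big)=(\rho-1)\theta\ \ge\ (q-1)\theta .$$

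We note that if $S$ is a subtour of the current $\bar x$, that subtour leaves $S^1$ by an admissible arc of $F$. In that case $m(F)=0$ and the procedure changes nothing.

**3.4. Bounding Procedure 6** takes for $K$ a set $D(k,S)$ from Procedure 3. Each arc $e_r\in H\cap K$ splits the path $H-k$ in two. A set $D(k,W)$ meets $H$ only in $e_r$ exactly when $W$ is one of these two pieces. Let $W_r$ be the initial piece and $K_r=D(k,W_r)$.

Any $\ell$ of the arcs $e_r$ cut $H-k$ into $\ell+1$ classes, and the union of the corresponding sets $K_r$ consists of all arcs joining different classes. So (5) gives (7), and Proposition 4 applies. This proves (c).

The bound in (8) is that of Proposition 12 of [2]. On an arc lying in several $K_r$, however, we subtract the largest of their premia, and the sum would not do. For instance, if $p=2$ then $K_1\setminus K=K_2\setminus K$. When $0<m(K_1\setminus K)\le\pi$, subtracting both premia would make a reduced cost negative.

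**3.5. Operation count.** Procedure 1 makes $O(n^2)$ searches and updates, and Procedure 3 makes $O(n)$, each costing $O(n^2)$. Procedure 2 handles $O(n|S|)$ arcs per subtour, hence $O(n^2)$ in all. Procedure 5 costs $O(n^2)$ for each of at most $h$ sets.

It remains to show that Procedures 4 and 6 cost $O(n^2)$ per set $K$. Number the nodes along $H$, and treat arcs of $K$ and missing arcs as having infinite reduced cost. Running minima, first over $i$ and then over $j$, give all the numbers

$$\min_{a\le j\le b}\ \min_{i<a}\ \bar c_{ij}\qquad(1\le a\le b\le n)$$

in $O(n^2)$ operations. The same holds with $i>b$ in place of $i<a$, and with the arcs reversed. This tabulates the cheapest arc entering, and the cheapest arc leaving, every interval.

In Procedure 4, each candidate $W_r$ is an interval or the complement of one, so each of the $O(n^2)$ candidates is evaluated in constant time. To ensure disjointness, retain $W_r$ only if every previously retained $W$ satisfies $W\cap W_r=\emptyset$ or $W\cup W_r=N$. This takes constant time per pair. It suffices because an arc entering both sets has its head in their intersection and its tail outside their union. The update then treats each arc a bounded number of times.

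In Procedure 6, number $k$ last and also treat the arcs at $k$ as having infinite reduced cost. The table gives every $\theta_r$. For an arc between nodes $i<j<n$, the value $f_e$ is the largest $\theta_r$ with $e_r$ on the path from $i$ to $j$. Running maxima give all these values in $O(n^2)$ operations.

Procedure 4 examines $O(h^2)$ sets and Procedure 6 fewer than $n$. This proves (d), with Procedures 2, 3, 5 and 6 each taking $O(n^3)$.

A small variant lowers the total to $O(n^3)$, although it may give a different bound. After the first phase of Procedure 1, keep the root and repeatedly put the largest feasible premium on $(\bar Q,Q)$, where $Q$ is the set of nodes that reach the root in $G_0$. Each step adds a subtour to $Q$, so $G_0$ becomes strongly connected after at most $2h-2$ cutsets in all.

## 4. Branching

Let $B^*$ be the current upper bound. Before branching, [2] sets some multipliers to zero. Let $\hat c$ and $\hat B$ be the resulting values of (2). Inequality (3) still holds for them, since it needs only $w\ge0$.

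**Proposition 5.** *Let $Q_1,\dots,Q_p\subseteq A$ and $y_1,\dots,y_p\ge0$ satisfy*

$$\sum_k y_k1_{Q_k}\le\hat c,\qquad \sum_k y_k\ge B^*-\hat B .$$

*Then every tour with $cx<B^*$ avoids at least one of the sets $Q_k$.*

**Proof.** A tour meeting every $Q_k$ has $cx\ge\hat B+\hat cx\ge\hat B+\sum_k y_k\,x(Q_k)\ge B^*$. ||

When the $y_k$ are the reduced costs of selected arcs of a tour, the two hypotheses are conditions (38) and (36) of [2], and the conclusion is its first branching disjunction. The case $p=1$, with no multiplier removed, justifies deleting every arc with $\bar c_e\ge B^*-B$.

For the second disjunction, let $e_1,\dots,e_\ell$ be the arcs of a subtour. By (4), every tour omits one of them. If $e_k$ is the first one omitted, then $x_{e_1}=\dots=x_{e_{k-1}}=1$ and $x_{e_k}=0$. This proves (e) and completes the proof of the Theorem.
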